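# Convergence Rate of a Multi-Step Levenberg-Marquardt Method for Definable Systems Under Hölderian Local Error Bounds of Low Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known local theory of the accelerated Levenberg-Marquardt (LM) method requires $\gamma(1+v)>1$, where $\gamma$ is the order of the error bound and $v$ is the Hölder exponent of the Jacobian. We treat the range $\gamma(1+v)<1$ for maps $F$ that are definable in an o-minimal structure and have a bounded initial level set. No convexity, rank condition or isolatedness is assumed. We construct a multi-step LM algorithm, which uses $v$ and a Hölder constant, whose smallest gradient norm after $k$ iterations is $O(k^{-(1+v)})$. If the iterates accumulate at a solution, they converge to it. If the Jacobian $J$ satisfies $\|J^TF\|\ge c\|F\|^{2-\gamma}$ near that solution, then
$$\|F(x_k)\|=O\big(k^{-(1+v)/(1-\gamma(1+v))}\big).$$
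On an open dense subset of the solution set, which contains all isolated solutions, the error bound of order $\gamma$ suffices for this rate. The exponent is optimal among methods with steps of length $O(\|F(x_k)\|^{1/(1+v)})$. The evaluation counts exceed the iteration count by logarithmic factors.

**Key words:** *nonlinear equations, Levenberg-Marquardt method, Hölderian local error bound, o-minimal structure, convergence rate*

**Mathematics Subject Classification:** *65K05, 65H10, 90C30, 03C64*

## 1 Introduction

Let $F:R^n\to R^m$ be continuously differentiable, with Jacobian $J$. Our subject is the system
$$F(x)=0, \tag{1.1}$$
with solution set $X^*$ and merit function $\Phi=\frac12\|F\|^2$. Norms are Euclidean or spectral.

The Levenberg-Marquardt (LM) step at $x$ is
$$d=-(J(x)^TJ(x)+\lambda I)^{-1}J(x)^TF(x). \tag{1.2}$$
For suitable $\lambda$ it gives quadratic convergence under a local error bound and a Lipschitz Jacobian [20]. Fan added an approximate LM step that reuses the matrix in (1.2) [8], and then a line search along that step [9]. Following [19], Wang [18] analyzed the latter method when $J$ is Hölderian continuous of order $v\in(0,1]$ and the error bound is weakened as follows.

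**Definition 1.1.** $F$ has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $c>0$ and all $x$ near $x^*$,
$$c\,\mathrm{dist}(x,X^*)\le\|F(x)\|^\gamma. \tag{1.3}$$

The rates in [18] require $\gamma(1+v)>1$. This excludes every isolated solution at which $J$ has a nontrivial kernel [1, Proposition 1]. What several steps and a line search can achieve at such solutions is therefore left open.

When $\gamma(1+v)<1$, the two Hölderian conditions do not even prevent a descent method from stalling. The function $|x|^{1/\gamma}(2+\sin(B\ln|x|))$ with $B>2/\gamma$ satisfies both, and its local minimizers accumulate at its zero. We exclude such oscillation by assuming that $F$ is definable in an o-minimal structure on a bounded region. This covers analytic maps, semialgebraic maps, and maps built from these with real powers, exponentials and logarithms [7].

We also use the Łojasiewicz gradient inequality in the form
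$$\|J(x)^TF(x)\|\ge c\|F(x)\|^{2-\gamma}\quad\text{for all $x$ near }x^*. \tag{1.4}$$
For analytic or semialgebraic $F$, it holds at every solution for some $\gamma>0$. We show that, for definable $F$, (1.3) implies (1.4) with the same $\gamma$ on an open dense subset of $X^*$.

Let $F$ be definable, with a $v$-Hölder Jacobian and a bounded initial level set. We construct an algorithm that either stops at a stationary point of $\Phi$ or satisfies
$$\min_{i\le k}\|J(x_i)^TF(x_i)\|=O(k^{-(1+v)}). \tag{1.5}$$
If the iterates accumulate at a solution where (1.4) holds with $\gamma(1+v)<1$, then
$$\|F(x_k)\|=O\big(k^{-\beta/(1-\gamma(1+v))}\big)\quad\text{with }\beta=1+v. \tag{1.6}$$

For a single equation, the usual descent argument gives (1.6) with $\beta=v$. For a single nonnegative *convex* function, the optimal dimension-free value is $\beta=(1+3v)/2$ [16]. Thus we reach the accelerated convex exponent for nonconvex systems when $v=1$, and exceed it when $v<1$. There is no conflict with [16], since our constants depend on $F$ and $n$.

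The closest nonconvex results are the following. Ahookhosh et al. [1] prove local convergence of an LM method under the gradient inequality, by a descent argument. Josz [13] obtains $o(1/k)$ in place of (1.5) for the gradient method on definable functions with $v=1$. Faster convergence is known under additional structure, such as fourth-order growth of a smooth function [4] or an isolated zero of a polynomial system [15]. Here $F$ need not have second derivatives.

The method has three ingredients.

1. Approximate LM steps bend the search path so that it follows a curved valley. They play a role similar to geodesic acceleration [17].
2. An unsuccessful line search yields a cutting plane for the search direction. This uses Goldstein's descent principle [10], the cutting-plane idea of [5], and bisection as in [12].
3. Where the search fails, the algorithm calls itself on a smaller scale with a new proximal term. Recursive regularization was used for convex problems in [2].

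The main new estimate is Lemma 2.3: the search can fail only on a small set of *values* of the merit function, uniformly over all scales. It is a quantitative Sard theorem in the spirit of [21], and its proof extends the curve argument of Kurdyka [14] from single points to clusters of points. It implies that each level of the recursion calls the next only a bounded number of times.

Section 2 gives the algorithm and proves (1.5). Section 3 proves (1.6) and a matching lower bound for short-step methods. Section 4 contains concluding remarks.

## 2 Global Convergence of the Multi-Step LM Algorithm Under the Hölderian Continuity of the Jacobian

We begin with a single iteration. Its data are a point $x$, positive numbers $\Delta,\rho,\eta$, and a penalized merit function
$$\Psi(y)=\Phi(y)+\sigma\sqrt{\|y-o\|^2+b^2},\qquad \sigma,b>0,\quad o\in R^n. \tag{2.1}$$
The penalty is convex, $\sigma$-Lipschitz and minimal at $o$. Its gradient is $(\sigma/b)$-Lipschitz. Write
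$$J=J(x),\quad \lambda=\Delta/\rho^2,\quad r=\sqrt\Delta,\quad A=J^TJ+\lambda I,\quad Q=JA^{-1/2}.$$
For $u$ in the closed unit ball $\mathbb B$, define
$$z(u)=x+rA^{-1/2}u,\qquad h(u)=F(z(u))/r,\qquad \varphi(u)=\Psi(z(u))/\Delta,$$
$$\Theta(u)=u+Q^T\big(h(u)-h(0)-Qu\big),\qquad g(u)=\Theta'(u)^{-T}\nabla\varphi(u). \tag{2.2}$$
Then $\|z(u)-x\|\le\rho$, and $g(u)$ is the gradient of $\varphi\circ\Theta^{-1}$ at $\Theta(u)$.

We search along the curves $\alpha\mapsto\Theta^{-1}(\alpha w)$ with $\|w\|\le\frac12$. Put $p=\lceil v^{-1}\log_2(54/\eta)\rceil$, and let $u[w]$ be the result of $2p$ repetitions of
$$u\leftarrow w+u-\Theta(u), \tag{2.3}$$
starting from $u=0$. In the original variables, (2.3) reads
$$z\leftarrow z(w)-(J^TJ+\lambda I)^{-1}J^T\big(F(z)-F(x)-J(z-x)\big).$$
This is an approximate LM step, which needs one function value and no new Jacobian.

**Procedure S.**

S1. If $\|\nabla\varphi(0)\|\ge6$, return $z(-\nabla\varphi(0)/\|\nabla\varphi(0)\|)$. Otherwise set $\mathcal E=\frac12\mathbb B$ and perform S2–S4 at most $\lceil2n(n+1)\ln(6/\eta)\rceil$ times. If no point is returned, report failure.

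S2. Let $w$ be the centre of $\mathcal E$. If $\|w\|>\frac12$, set $\nu=w$ and go to S4. If $\varphi(u[w])\le\varphi(0)-\eta$, return $z(u[w])$.

S3. Bisect $[0,1]$ $p$ times, always keeping a half on which the increment of $\alpha\mapsto\varphi(u[\alpha w])$ is largest. With $\alpha$ the final left endpoint, set $\nu=g(u[\alpha w])$. If $\nu=0$, report failure.

S4. Replace $\mathcal E$ by the ellipsoid of least volume containing $\{w'\in\mathcal E:\nu^T(w'-w)\le0\}$.

The algorithm runs in cycles. A cycle has a residual bound $E$, a gradient tolerance $G$ and a target decrease $\delta$. Given a constant $\kappa>0$, set for $j\ge0$
$$\begin{aligned}
&\delta_j=2^{-j^2}\delta,\qquad \ell_j=\delta_j/G,\qquad \Delta_j=2^{-3j-4}\delta_j=2^{-j-3}\delta_{j+1},\\
&\rho_j=\min\Big\{\Big(\frac{\Delta_j}{\kappa E}\Big)^{\frac1{1+v}},\frac{\Delta_j}G\Big\},\qquad \eta_j=\rho_j/\ell_j,\\
&\sigma_j=(1-2^{-j-1})G/2,\qquad b_j=2^{-j-1}\ell_j .
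\end{aligned} \tag{2.4}$$
The following recursive procedure updates the current point $x$.

**Procedure D($j$).** Let $o$ be the current point on entry. While $\Phi(x)>\Phi(o)-\delta_j$, do the following.

D1. If $\|\nabla\Phi(x)\|\le G$, *interrupt* the cycle: keep $x$ and leave all active calls of D.

D2. Run S at $x$ with $\Delta_j,\rho_j,\eta_j,\sigma_j,b_j,o$. If it returns a point, make that point current. Otherwise call D($j+1$).

**Algorithm 2.1.** Given $x_1\in R^n$, $v\in(0,1]$ and $\kappa>0$, set $x=x_1$ and $G=1$.

Step 1. If $\nabla\Phi(x)=0$, stop. Set $E=\|F(x)\|$ and $\delta=\min\{E^2/4,G\}$.

Step 2. Perform a cycle by calling D(0).

Step 3. If the cycle was interrupted, halve $G$. Go to Step 1.

An *iteration* is one run of S, and $x_k$ is the point at which the $k$-th run starts. A cycle that is not interrupted is called *completed*.

**Assumption 2.1.** The level set $\mathcal L=\{x:\Phi(x)\le\Phi(x_1)\}$ is bounded, and $E_1=\|F(x_1)\|>0$. There is a closed ball $\Omega$, containing all points within distance $(E_1/\kappa)^{1/(1+v)}$ of $\mathcal L$, such that

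(a) $\|J(x)-J(y)\|\le\kappa\|x-y\|^v$ for all $x,y\in\Omega$;

(b) the restriction of $F$ to $\Omega$ is definable in an o-minimal structure on the real field.

If $\mathcal L$ is bounded and $J$ is locally $v$-Hölder, a ball satisfying (a) exists for every large $\kappa$. We fix $L\ge\max\{1,\kappa E_1\}$ such that, on $\Omega$, $\|J\|^2\le L$ and $\nabla\Phi$ is $v$-Hölder with constant $L$. The letter $C$ denotes constants independent of the cycle and the iteration.

We use definable choice, curve selection and the following two standard facts.

**(F1)** Let $T_\pi\subset R$ and $f_\pi:T_\pi\to R^d$ be a definable family. There is a $K$, independent of the parameter $\pi$, such that $T_\pi$ is a union of at most $K$ points and open intervals, and each coordinate of $f_\pi$ is $C^1$ and monotone on each of these intervals. This follows from $C^1$ cell decomposition [6, 7].

**(F2)** For each $\Phi_*\in R$ there are $t_0>0$ and a continuous, increasing, concave function $\zeta$ on $[0,t_0)$, of class $C^1$ on $(0,t_0)$ and with $\zeta(0)=0$, such that
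$$\zeta'(\Phi(x)-\Phi_*)\,\|\nabla\Phi(x)\|\ge1\quad\text{if } x\in\mathcal L,\ 0<\Phi(x)-\Phi_*<t_0 .$$
This is [14, Theorem 1]. Concavity can be arranged because $\zeta'$ is monotone near $0$.

We call the data of S *admissible* if, for some $E\le E_1$,
$$\|F(x)\|\le E,\qquad \kappa E\rho^{1+v}\le\Delta\le E^2/4,\qquad \eta\le1,\qquad \sigma/b\le\lambda. \tag{2.5}$$
In that case $x\in\mathcal L$ and $z(\mathbb B)\subset\Omega$. We call $x$ *blocked* if
$$\|\nabla\varphi(0)\|<6\quad\text{and}\quad \mathrm{dist}\big(0,\mathrm{conv}\,g(\mathbb B)\big)\le16\eta. \tag{2.6}$$

**Lemma 2.2.** *Let Assumption 2.1 hold and let the data be admissible. A point $z$ returned by S satisfies $\Psi(z)\le\Psi(x)-\eta\Delta$. If S fails, then $x$ is blocked. The procedure uses $O(\log(2/\eta))$ Jacobians and $O(\log^3(2/\eta))$ function values.*

*Proof.* Put $\tau=r/E\le\frac12$. We have $h'(u)=J(z(u))A^{-1/2}$ and $\|Q\|\le1$, and (2.5) gives $\kappa\rho^v/\sqrt\lambda\le\tau$. Hence, on $\mathbb B$,
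$$\|h'(u)-h'(u')\|\le\tau\|u-u'\|^v,\quad \|h'\|\le\tfrac32,\quad \|h\|\le\tau^{-1}+\tfrac32,\quad \|\Theta'-I\|\le\tau. \tag{2.7}$$
The function $\varphi$ is $\frac12\|h\|^2$ plus a term whose gradient has Lipschitz constant at most $\sigma/(b\lambda)\le1$. Therefore
$$\|\nabla\varphi(u)-\nabla\varphi(u')\|\le5\|u-u'\|^v\quad\text{if }\|u-u'\|\le1 .$$
In particular, a point returned in S1 lowers $\varphi$ by at least $6-5\ge\eta$. A point returned in S2 lowers $\varphi$ by at least $\eta$ by construction.

Now let $\|\nabla\varphi(0)\|<6$. Since $\|\Theta'^{-1}\|\le2$, we obtain on $\mathbb B$
$$\|\nabla\varphi\|\le11,\qquad \|g\|\le22,\qquad \|g(u)-g(u')\|\le32\|u-u'\|^v\ \text{ if }\|u-u'\|\le1. \tag{2.8}$$
For $\|w\|\le\frac12$, the map (2.3) is a $\frac12$-contraction of $\mathbb B$. So $\Theta^{-1}$ is defined and 2-Lipschitz on $\frac12\mathbb B$, it is $C^1$ in the interior, and $\|u[w]-\Theta^{-1}(w)\|\le4^{-p}$.

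In S3, the difference quotient of $\varphi(u[\alpha w])$ exceeds $-\eta$ on $[0,1]$, and hence on the final interval. On that interval, the difference quotient of $\varphi(\Theta^{-1}(\alpha w))$ therefore exceeds $-\eta-22\cdot2^{-p}$. By the mean value theorem it equals $g(u^*)^Tw$ for some $u^*$ with $\|u^*-u[\alpha w]\|\le2^{1-p}$. By (2.8),
$$\nu^Tw>-\eta-22\cdot2^{-p}-32\cdot2^{-pv}\ge-2\eta. \tag{2.9}$$

Suppose that $x$ is not blocked. Then $g$ does not vanish, and some unit vector $e$ satisfies $g(u)^Te\le-16\eta$ for all $u\in\mathbb B$. Every $w'$ in the ball with centre $e/4$ and radius $\eta/11$ satisfies $\|w'\|<\frac12$ and $g(u)^Tw'\le-2\eta$. By (2.9), no cut removes a point of this ball.

Each execution of S4 multiplies the volume by at most $\exp(-1/(2n+2))$ [11]. If S failed, the final ellipsoid would have at most the volume of a ball of radius $\eta/12$, a contradiction.

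Finally, each pass through S2–S4 uses at most one new Jacobian and $O(p^2)$ function values. □

**Lemma 2.3.** *Under Assumption 2.1 there is a constant $K$ with the following property. Let $E\le E_1$ and $\Delta,\rho,\eta,\sigma,b$ satisfy the last three conditions in (2.5), and let $o\in R^n$ and $\ell>0$. Then*
$$T=\{\Psi(x):\ x\text{ is blocked},\ \|F(x)\|\le E,\ \|x-o\|\le\ell\}$$
*is a union of at most $K$ points and intervals, of total length at most $K\Delta(1+\eta\ell/\rho)$.*

*Proof.* Write $Z(y)=(\sqrt\lambda\,y,F(y))\in R^{n+m}$ and $s=1+2\ell/\rho$. We first show that any two points $x,y$ occurring in the definition of $T$ satisfy
$$\|Z(y)-Z(x)\|\le15rs. \tag{2.10}$$
Label them so that $\Psi(y)\le\Psi(x)$. Put $D=\|F(y)-F(x)\|$ and $e=F(y)-F(x)-J(x)(y-x)$. Then
$$\sqrt\lambda\|y-x\|\le rs,\qquad \|e\|\le\kappa\rho^{1+v}s^2\le r^2s^2/E.$$
Expanding $\Phi$ and using the convexity of the penalty gives
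$$0\ge\Psi(y)-\Psi(x)\ge\nabla\Psi(x)^T(y-x)-E\|e\|+\tfrac12D^2 .$$
Since $\nabla\Psi(x)=rA^{1/2}\nabla\varphi(0)$ and $x$ is blocked,
$$|\nabla\Psi(x)^T(y-x)|\le6r\|A^{1/2}(y-x)\|\le6r(rs+D+\|e\|).$$
Thus $\frac12D^2\le6rD+10r^2s^2$, so $D\le14rs$. This proves (2.10).

By Carathéodory's theorem, the second condition in (2.6) means that there are $u_0,\dots,u_n\in\mathbb B$ and convex weights $\beta_0,\dots,\beta_n$ with
$$\Big\|\sum_i\beta_ig(u_i)\Big\|\le16\eta. \tag{2.11}$$
Let the parameters $(E,\Delta,\rho,\eta,\sigma,b,o,\ell)$ vary without the restrictions (2.5), and require instead that $x,z(u_i)\in\Omega$ and that each $\Theta'(u_i)$ be invertible. This makes $T$ a member of a definable family, even if $v$ is irrational.

By definable choice, select $x(t),u_i(t),\beta_i(t)$ for $t\in T$, definably in $t$ and the parameters, so that $x(t)$ is a point as in the definition of $T$, $\Psi(x(t))=t$, and (2.11) holds. Let $z_i=z(u_i)$ and $g_i=g(u_i)$, both formed at $x(t)$. Apply (F1) to the map with components
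$$X=Z(x),\qquad Y_i=Z(z_i)-Z(x),\qquad f_i=\Psi(z_i)-t\qquad(0\le i\le n).$$
It divides $T$ into a uniformly bounded number of points and intervals. For parameters as in the statement, (2.7) and (2.8) give
$$\|Y_i\|\le\tfrac52r,\qquad |f_i|\le11\Delta. \tag{2.12}$$

We now differentiate with respect to $t$ on one of these intervals. The matrix
$$U=\begin{pmatrix}\sqrt\lambda I\\ J(x)\end{pmatrix}A^{-1/2}$$
has orthonormal columns. Since $I-Q^TQ=\lambda A^{-1}$, (2.2) gives
$$\Theta'(u_i)A^{1/2}\dot z_i=A^{-1/2}\big(\lambda I+J(x)^TJ(z_i)\big)\dot z_i=U^T(\dot X+\dot Y_i).$$
Also $\nabla\Psi(z_i)=rA^{1/2}\Theta'(u_i)^Tg_i$. Consequently
$$1+\dot f_i=\nabla\Psi(z_i)^T\dot z_i=r\,g_i^TU^T(\dot X+\dot Y_i).$$
Multiply by $\beta_i$ and sum. By (2.8) and (2.11),
$$1\le\sum_i|\dot f_i|+22r\sum_i\|\dot Y_i\|+16\eta r\|\dot X\|. \tag{2.13}$$
Every coordinate of $f_i$, $Y_i$ and $X$ is monotone on the interval, so its variation equals its oscillation. Integrating (2.13) and using (2.10) and (2.12), we find that the interval has length at most $C\Delta(1+\eta s)$, with $C$ depending only on $m$ and $n$. The lemma follows because $\eta\le1$. □

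**Lemma 2.4.** *Under Assumption 2.1, every cycle has the following properties.*

1. *Every point it reaches satisfies $\|F\|\le E$ and lies within $8\delta/G$ of its starting point. Its iterates, and its interruption point if there is one, satisfy $\|F\|>E/3$.*
2. *It ends after at most $C(N+\omega(G))$ iterations, where*
$$N=\frac\delta G\Big(\frac{\kappa E}\delta\Big)^{\frac1{1+v}},\qquad \omega(G)=\exp\big(C\sqrt{\ln(2/G)}\big).$$
3. *Each of its iterations uses $O(\log(2/G))$ Jacobians and $O(\log^3(2/G))$ function values.*

*Proof.* At level $j$ we have $\lambda\ge G^2/\Delta_j=2^{3j+4}G/\ell_j$. Hence
$$\sigma_j/b_j\le4^{-j-2}\lambda,\qquad \eta_j\le2^{-3j-4}. \tag{2.14}$$
So the data of S are admissible as long as $\|F(x)\|\le E$.

*Descent.* We show, by induction along the execution, that each call D($j$) decreases its own function $\Psi$ in every finished pass through its loop. While this holds, we have $\Psi(x)\le\Psi(o)$ between passes, and so
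$$\Phi(x)\le\Phi(o),\qquad \|x-o\|\le\frac{\Phi(o)-\Phi(x)}{\sigma_j}+b_j. \tag{2.15}$$
In particular, the data remain admissible.

A successful run of S lowers $\Psi$ by at least $\eta_j\Delta_j$. A finished call D($j+1$) lowers $\Phi$ by some amount $D\ge\delta_{j+1}$. By (2.15) for that call, it moves the point by at most $D/\sigma_{j+1}+b_{j+1}$. It therefore lowers the function $\Psi$ of level $j$ by at least
$$D\Big(1-\frac{\sigma_j}{\sigma_{j+1}}\Big)-\sigma_jb_{j+1}\ge2^{-j-2}\delta_{j+1}-2^{-j-3}\delta_{j+1}=\Delta_j. \tag{2.16}$$
This completes the induction.

At the beginning of any pass, the loop condition, (2.15) and $\sigma_j\ge G/4$ give
$$\Phi(x)>\Phi(o)-\delta_j,\qquad \Psi(x)>\Psi(o)-\delta_j,\qquad \|x-o\|\le5\ell_j. \tag{2.17}$$
We add these bounds over the active calls, using $\sum_j2^{-j^2}<1.57$. Since $\delta\le E^2/4$ and a step has length at most $\ell_0/16$, part 1 follows.

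*Branching.* Consider one call D($j$). The points at which it calls D($j+1$) are blocked, by Lemma 2.2. They lie within $5\ell_j$ of $o$. By Lemma 2.3, their $\Psi$-values belong to at most $K$ intervals of total length at most $6K\Delta_j$. By (2.16), these values are at least $\Delta_j$ apart. Thus D($j$) calls D($j+1$) at most $7K$ times.

By (2.17), the call has at most $1+\delta_j/(\eta_j\Delta_j)$ successful iterations of its own. From (2.4),
$$1/\eta_j\le2^{3j+4}\max\{1,\,N2^{-j^2v/(1+v)}\}. \tag{2.18}$$
Hence the number of iterations at level $j$ in the whole cycle is at most
$$C(448K)^j\big(1+N2^{-j^2v/(1+v)}\big). \tag{2.19}$$

*Depth.* Since $\delta\le G$, we have $\ell_j\le2^{-j^2}$. Let $j_*$ be the least $j\ge3$ with $L2^{-j^2v}\le G/20$. Then $j_*\le C\sqrt{\ln(2/G)}$. At level $j=j_*$ we have
$$\rho_j=\Delta_j/G,\qquad r\sqrt\lambda=G,\qquad \lambda=G/\rho_j\ge L\ge\|J\|^2 .$$
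When S is run, D1 ensures $\|\nabla\Psi(x)\|>G/2$. Therefore
$$\|\nabla\varphi(0)\|\ge\frac{\|\nabla\Psi(x)\|}{r\sqrt{2\lambda}}>\frac13 .$$
If $x$ were blocked, then (2.7), (2.8), (2.14) and $\tau\le2^{-12}$ would give, for all $u\in\mathbb B$,
$$\|g(u)-\nabla\varphi(0)\|\le22\tau+L\rho_j^v/G+4^{-j-2}<\tfrac1{12}.$$
The convex hull of $g(\mathbb B)$ would then be at distance more than $\frac14>16\eta_j$ from $0$, a contradiction. So S never fails at level $j_*$, and no deeper level is reached.

Now sum (2.19) over $j\le j_*$. The series $\sum_j(448K)^j2^{-j^2v/(1+v)}$ converges, and part 2 follows. Part 3 follows from Lemma 2.2, (2.18) and the bound $N\le CG^{-1/(1+v)}$. □

Note that $\omega(G)=O(G^{-s})$ for every $s>0$.

**Theorem 2.5.** *Under Assumption 2.1, Algorithm 2.1 either stops at a stationary point of $\Phi$, or $G\to0$ and*
$$\min_{i\le k}\|J(x_i)^TF(x_i)\|=O(k^{-(1+v)}).$$
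*As $\varepsilon\to0$, a point with $\|J^TF\|\le\varepsilon$ is found with $O(\varepsilon^{-1/(1+v)}\log\frac1\varepsilon)$ Jacobians and $O(\varepsilon^{-1/(1+v)}\log^3\frac1\varepsilon)$ function values.*

*Proof.* Suppose that the algorithm does not stop. A completed cycle starts at a point with $\|\nabla\Phi\|>G$, so it has $E>G/\sqrt L$. It lowers $\Phi$ by at least $\delta$. Hence each value of $G$ is used in finitely many cycles, and $G\to0$.

The values of $\Phi$ at the starts of the cycles decrease to a limit $\Phi_*$. By (F2) and $t\zeta'(t)\le\zeta(t)\to0$, we have $\Phi-\Phi_*\le\|\nabla\Phi\|$ at the start of every sufficiently late cycle.

For small $G$, the first cycle with tolerance $G$ starts at an interruption point, where $\|\nabla\Phi\|\le2G$ and so $\Phi-\Phi_*\le2G$. The cycles with this tolerance therefore consist of:

- one interrupted cycle;
- at most two completed cycles with $\delta=G$;
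- completed cycles with $\delta=E^2/4<G$.

A cycle of the last kind at least halves $E^2$. So there are $O(\log(2/G))$ of them, and their values of $\delta$ decrease geometrically.

Since $N\le C\delta^{v/(1+v)}/G$, Lemma 2.4 bounds the number of iterations with tolerance $G$ by
$$CG^{-1/(1+v)}+C\omega(G)\log(2/G)\le CG^{-1/(1+v)}.$$
These iterations end at a point with $\|\nabla\Phi\|\le G$, which is the next iterate. Summing over the dyadic values of $G$ proves the rate. Part 3 of Lemma 2.4 gives the evaluation counts. □

## 3 Convergence Rate of Algorithm 2.1 Under the Hölderian Local Error Bound Condition and the Hölderian Continuity of the Jacobian

We now consider runs that approach a solution.

**Assumption 3.1.** Assumption 2.1 holds, Algorithm 2.1 does not stop, and $\{x_k\}$ has an accumulation point $x^*\in X^*$.

By Theorem 2.5, an infinite run has such an accumulation point whenever all stationary points of $\Phi$ in $\mathcal L$ are solutions. By (F2) with $\Phi_*=0$, this is the case when the initial residual is small enough.

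We first relate (1.3) to (1.4), by a locally uniform version of the Bochnak-Łojasiewicz inequality [3].

**Lemma 3.1.** *Under Assumption 2.1 there is a relatively open dense subset $X^\circ$ of $X^*$ such that, near each point of $X^\circ$,*
$$\|F(x)\|^2\le2\,\mathrm{dist}(x,X^*)\,\|J(x)^TF(x)\|. \tag{3.1}$$
*It contains every isolated solution. At each of its points, (1.3) implies (1.4) with the same $\gamma$.*

*Proof.* Fix $\bar x\in X^*$. We claim that
$$\|F(x)\|^2\le2\|x-\bar x\|\,\|\nabla\Phi(x)\| \tag{3.2}$$
for all $x$ near $\bar x$. Otherwise curve selection gives a definable $C^1$ curve $x(t)$, with $\|x(t)-\bar x\|=t$ for small $t>0$, on which (3.2) fails.

The coordinates of $\dot x$ are monotone near $0$, so l'Hôpital's rule gives $\|\dot x(t)\|\to1$. For small $t$, the function $f(t)=\|F(x(t))\|>0$ thus satisfies
$$\dot f\le\frac{\|\nabla\Phi(x)\|\,\|\dot x\|}f\le\frac{3f}{4t}.$$
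So $f(t)t^{-3/4}$ is nonincreasing, and it stays bounded away from zero as $t\to0$. This contradicts $f(t)\le\sqrt L\,t$ and proves the claim.

Let $X_i$ be the set of $\bar x\in X^*$ for which (3.2) holds whenever $\|x-\bar x\|<1/i$. These sets are closed and cover $X^*$. By Baire's theorem, the union $X^\circ$ of their relative interiors is dense in $X^*$. In particular, it contains the isolated points.

If $x$ is close enough to a relative interior point of $X_i$, then a nearest solution to $x$ lies in $X_i$ and is within $1/i$ of $x$. This gives (3.1). Substituting (1.3) into (3.1) gives (1.4). □

For $t=2^{-l}$, let $\mathcal C_t$ be the set of cycles with $t/2<E\le t$. We consider only those $t$ for which it is nonempty.

**Lemma 3.2.** *Under Assumption 3.1, $x_k\to x^*$. For small $t$, every cycle in $\mathcal C_t$ has $\delta=E^2/4$, and at most two of them are completed. If $G_t$ is the smallest tolerance used in $\mathcal C_t$, then*
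$$\sum_{\mathcal C_t}\frac\delta G\le\frac{t^2}{G_t},\qquad 2G_t\ge\|\nabla\Phi(y_t)\|, \tag{3.3}$$
*where $y_t$ is a point with $\|F(y_t)\|>t/6$, and $y_t\to x^*$ as $t\to0$.*

*Proof.* By part 1 of Lemma 2.4, $E$ is nonincreasing and tends to zero. So each $\mathcal C_t$ is finite, and $G_t\to0$ by Theorem 2.5.

Let $y_t$ be the point of the interruption that lowered the tolerance to $G_t$. It is an iterate whose index tends to infinity as $t\to0$. It satisfies $\|\nabla\Phi(y_t)\|\le2G_t$. Since the interrupted cycle had $E>t/2$, it also satisfies $\|F(y_t)\|>t/6$.

Apply (F2) with $\Phi_*=0$, and put $s=t^2/72$. For small $t$ we have $s<\Phi(y_t)<t_0$, and concavity gives
$$\frac{t^2}{G_t}\le144\,s\,\zeta'(s)\le192\big(\zeta(s)-\zeta(s/4)\big). \tag{3.4}$$
The right side tends to zero, so $\delta=E^2/4$ throughout $\mathcal C_t$ for small $t$.

A completed cycle then at least halves $E^2$, so $\mathcal C_t$ contains at most two. Its interrupted cycles have distinct dyadic tolerances. Hence $\sum_{\mathcal C_t}1/G\le4/G_t$, which proves (3.3).

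The right side of (3.4) is summable over dyadic $t$. By (3.3), the sum of $\delta/G$ over all cycles is finite. By part 1 of Lemma 2.4, $\{x_k\}$ is a Cauchy sequence, and its limit must be $x^*$. □

**Theorem 3.3.** *Let Assumption 3.1 hold, let $0<\gamma<1/(1+v)$, and put $a=\frac1{1+v}-\gamma$. Suppose that one of the following holds.*

1. *The gradient inequality (1.4) holds at $x^*$.*
2. *The error bound (1.3) holds at $x^*$, and $x^*\in X^\circ$; for example, $x^*$ is isolated.*

*Then*
$$\|F(x_k)\|=O(k^{-1/a}),\qquad \|x_k-x^*\|=O(k^{-\gamma/a}),\qquad \frac1a=\frac{1+v}{1-\gamma(1+v)} .$$
*As $\varepsilon\to0$, a point with $\|F\|\le\varepsilon$ is found with $O(\varepsilon^{-a}\log\frac1\varepsilon)$ Jacobians and $O(\varepsilon^{-a}\log^3\frac1\varepsilon)$ function values.*

*Proof.* By Lemma 3.1, (1.4) holds in both cases. Applying it at $y_t$ in (3.3) gives, for small $t$,
$$G_t\ge t^{2-\gamma}/C,\qquad \sum_{\mathcal C_t}\frac\delta G\le Ct^\gamma. \tag{3.5}$$
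In particular, $\mathcal C_t$ contains $O(\log(1/t))$ cycles. Each has $\delta=E^2/4$, and hence $N\le C(\delta/G)\,t^{-1/(1+v)}$. By Lemma 2.4, the number of iterations in $\mathcal C_t$ is at most
$$Ct^{-a}+C\omega(G_t)\log(1/t)\le Ct^{-a}.$$

Let $x_k$ belong to a cycle of $\mathcal C_t$. Summing the last bound over the dyadic numbers $t'\ge t$ gives $k\le Ct^{-a}$. Therefore $\|F(x_k)\|\le t\le Ck^{-1/a}$.

Summing the second bound in (3.5) over $t'\le t$, and using part 1 of Lemma 2.4, gives $\|x_k-x^*\|\le Ct^\gamma\le Ck^{-\gamma/a}$. The evaluation counts follow from (3.5) and part 3 of Lemma 2.4. □

Hölderian continuity guarantees that the error of the linear model is at most $\|F(x)\|$ within the radius $(\|F(x)\|/\kappa)^{1/(1+v)}$. Algorithm 2.1 stays within this radius, by (2.5) and $E<3\|F(x_k)\|$. Its exponent is the best possible for methods whose steps are of this order.

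**Proposition 3.4.** *Let $0<\gamma<1/(1+v)$, $B>0$, and $F(x)=|x|^{1/\gamma}$ on $R$. This map is definable, has a locally $v$-Hölder derivative, and satisfies (1.3) and (1.4) at $0$. If $x_1\ne0$ is small enough, every sequence with*
$$|F(x_k)|\le|F(x_1)|,\qquad |x_{k+1}-x_k|\le B|F(x_k)|^{1/(1+v)}$$
*satisfies $|F(x_k)|\ge ck^{-1/a}$ for some $c>0$, where $a=\frac1{1+v}-\gamma$.*

*Proof.* The properties of $F$ are immediate. Put $q=a/\gamma$, and take $x_1$ with $B|x_1|^q\le\frac12$. Then
$$|x_{k+1}|\ge|x_k|(1-B|x_k|^q)>0.$$
Since $(1-s)^{-q}\le1+Cs$ on $[0,\frac12]$, we obtain $|x_{k+1}|^{-q}\le|x_k|^{-q}+CB$. Thus $|F(x_k)|^{-a}=|x_k|^{-q}=O(k)$. □

**Remark 3.5.** The algorithm does not use $\gamma$, $c$ or $K$. If (1.4) holds with $\gamma\ge1/(1+v)$, it also holds with every smaller exponent. Theorem 3.3 then gives convergence faster than every power of $k$. This includes the borderline case $\gamma(1+v)=1$.

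**Remark 3.6.** In Lemma 3.1, $X^\circ$ cannot always be all of $X^*$. For an integer $q\ge2$, the map
$$F(x,y)=\big(x(x-y^q),\ xy^q/3\big)$$
satisfies (1.3) at the origin with $\gamma=\frac12$. Along $x=\frac56y^q$ with $y>0$, the derivative $\partial_x\Phi$ vanishes, $\|F\|$ is of order $y^{2q}$, and $\|\nabla\Phi\|$ is of order $y^{4q-1}$. So (1.4) requires $\gamma\le1/(2q)$. At such points Theorem 3.3 uses the exponent in (1.4).

## 4 Conclusions

For definable systems with a $v$-Hölder Jacobian and a bounded initial level set, the multi-step LM algorithm has the global stationarity rate $O(k^{-(1+v)})$. When it approaches a solution satisfying the gradient inequality with $\gamma(1+v)<1$, the residual is $O(k^{-(1+v)/(1-\gamma(1+v))})$. On an open dense set of solutions, including all isolated ones, the Hölderian local error bound of order $\gamma$ is enough. For short-step methods, no such system has a worse exponent than the scalar equation $|x|^{1/\gamma}=0$.

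The constants depend on $F$ through Lemma 2.3 and are not explicit. The algorithm was designed for the analysis and has not been tested numerically. Proposition 3.4 does not apply to methods with longer steps.
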